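\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\indA}{\hat{A}}
\newcommand{\indB}{\hat{B}}
\newcommand{\indX}{\hat{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{\bfseries Uniformly Sparse Matrix Multiplication in the\\ Supported Low-Bandwidth Model, without Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low-bandwidth model, $n$ computers multiply two $n \times n$ matrices, and each computer may send one matrix element and receive one matrix element per round. We consider the \emph{uniformly sparse, supported} case: the nonzeros of each input, as well as the requested outputs, are confined to at most $d$ positions per row and column, and these positions are known beforehand.

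Gupta et al.\ (SPAA 2022) proved that $O(d^{1.907})$ rounds suffice over fields and $O(d^{1.927})$ rounds over semirings. Gupta, Suomela, and Vahidi (2026) lowered both bounds to $O(d^{3/2})$ with a much simpler argument. Both proofs extract dense clusters from the instance and use a second algorithm for the remainder.

We give a shorter proof of the $O(d^{3/2})$ bound over semirings, and hence of the original theorems. It has no clusters and no distinction between dense and sparse parts. We color the computers with $\lceil\sqrt{d}\,\rceil$ colors, let computers of the same color exchange a few inputs, and obtain each output by adding at most one value per color.
\end{abstract}

\section{Introduction}

We revisit the problem of multiplying sparse matrices on a network of computers in which communication is the only cost. With $d$ nonzeros per row and column, treating the elementary products one at a time takes $O(d^2)$ rounds. The main theorem of Gupta, Hirvonen, Korhonen, Studen\'y, and Suomela~\cite{GHKSS22} is that an exponent below $2$ is possible, regardless of the size of the matrices, when the requested output is equally sparse and the sparsity patterns are known beforehand. Here we give an elementary, self-contained proof of that theorem, which also reaches the best known exponent, $3/2$. Sections~\ref{ssec:setting} and~\ref{ssec:model} recall the problem and the model, both unchanged from~\cite{GHKSS22}.

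\subsection{Setting: uniformly sparse products}\label{ssec:setting}

Let $1 \le d \le n$, and write $[n] = \{1,\dots,n\}$. The \emph{support} consists of three matrices $\indA, \indB, \indX \in \{0,1\}^{n \times n}$, each with at most $d$ ones in every row and every column. The input consists of two $n \times n$ matrices $A$ and $B$ over a semiring, which vanish wherever $\indA$ and $\indB$, respectively, vanish. A position $(i,k)$ is \emph{requested} if $\indX_{ik} = 1$, and the goal is to find
\[
    X_{ik} = \sum_{j \in [n]} A_{ij} B_{jk}
\]
for every requested position. Rings and fields are special cases, and multiplication need not be commutative.

\subsection{Supported low-bandwidth model}\label{ssec:model}

The computers are numbered $1,\dots,n$. Computer $i$ starts with row $i$ of $A$ and row $i$ of $B$, and it must finish with the requested entries of row $i$ of $X$. Time is divided into synchronous rounds. In one round a computer may send one $O(\log n)$-bit message to any other computer, and it may receive one such message. As in~\cite{GHKSS22}, a semiring element is assumed to fit in a message, and local computation is free.

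The model is \emph{supported}: everyone knows $\indA$, $\indB$, and $\indX$ from the start. Any choice that depends only on the support can therefore be made without communication.

\subsection{Contributions and prior work}\label{ssec:contrib}

Algorithms for the congested clique give bounds of $O(n^{4/3})$ rounds~\cite{CKKLPS19} and $O(dn^{1/3})$ rounds~\cite{CDKL21} over semirings, which do not help when $d$ is very small compared with $n$. The first subquadratic bounds in terms of $d$ alone are those of~\cite{GHKSS22}: $O(d^{1.907})$ rounds over fields and over rings that admit fast matrix multiplication, and $O(d^{1.927})$ rounds over semirings. Gupta, Korhonen, Studen\'y, Suomela, and Vahidi~\cite{GKSSV25} improved the exponents to $1.832$ for fields and $1.867$ for semirings. Most recently, Gupta, Suomela, and Vahidi~\cite{GSV26} obtained $O(d^{3/2})$ rounds over all semirings.

We give a new proof of the last bound, which implies the earlier bounds in terms of $d$:

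\begin{theorem}\label{thm:main}
Over any semiring whose elements fit in one message, uniformly sparse matrix multiplication has a deterministic algorithm in the supported low-bandwidth model that takes at most $19\,d\lceil\sqrt{d}\,\rceil = O(d^{3/2})$ rounds.
\end{theorem}

\paragraph{Comparison with earlier proofs.}
The proofs in~\cite{GHKSS22,GKSSV25,GSV26} share one plan: remove dense clusters until the instance is sparse, then run one algorithm on the clusters and another on the remainder. The simplest of them, and the closest to this work, is that of~\cite{GSV26}. There a cluster is a set of $d^{3/2}$ requested positions in a $d \times d$ rectangle, and it is given to a team of $\sqrt{d}$ computers. Three balancing arguments then distribute the middle indices $j$ within each team, the input entries among intermediate broadcasters, and the output positions among the computers that collect them \cite[Lemmas~7, 8, and~10]{GSV26}.

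Our proof does not decompose the instance, and one algorithm covers all requested positions. Apart from the message scheduling that all of these proofs use, it needs a coloring with few monochromatic edges and a way for busy computers to copy their data to helpers. The new point is that, after one exchange along the monochromatic edges, \emph{a computer that holds one term of $X_{ik}$ can compute all terms of the same color}.

\paragraph{Borrowed ideas.}
Grouping the middle indices and adding up partial sums is standard in parallel matrix multiplication (see e.g.~\cite{CKKLPS19}). In~\cite{GSV26} this is done with $\sqrt{d}$ groups, chosen separately for each cluster; we use a single partition for the whole instance. We find it by Lov\'asz's argument for defective coloring~\cite{Lovasz66}. Scheduling by edge coloring and pipelined copying to helpers both appear in~\cite{GHKSS22}, and making the number of helpers proportional to the load appears in~\cite{GKSSV25}. Everything we use is proved below.

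\subsection{Open questions}

Two questions raised in~\cite{GHKSS22,GSV26} are not settled by this work:
\begin{enumerate}
    \item Is an exponent below $3/2$ possible in the supported model?
    \item Is a comparable bound possible when the support is not known beforehand?
\end{enumerate}

\section{Proof overview and key ideas}\label{sec:overview}

Throughout, let
\[
    s = \lceil \sqrt{d}\,\rceil \qquad\text{and}\qquad t = ds.
\]
Then $d \le t$, $s \le t$, and $d^2 \le st$.

\subsection{Colors, partial sums, and witnesses}

Consider any coloring $\chi\colon [n] \to [s]$ of the middle indices. We group the terms of each output by color.

\begin{definition}\label{def:partial}
For a requested position $(i,k)$ and a color $c$, let
\[
    W_{ikc} = \bigl\{\, j \in [n] : \indA_{ij} = \indB_{jk} = 1 \text{ and } \chi(j) = c \,\bigr\}.
\]
If this set is nonempty, we call $S_{ikc} = \sum_{j \in W_{ikc}} A_{ij}B_{jk}$ a \emph{partial sum of row $i$}, and we call the elements of $W_{ikc}$ its \emph{witnesses}.
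\end{definition}

Partial sums are counted by their indices $(i,k,c)$, not by their values. For a given row $i$ there are at most $d$ choices of $k$ and $s$ choices of $c$. For a given witness $j$ there are at most $d$ choices of $i$, at most $d$ choices of $k$, and one choice of $c$. Hence:

\begin{observation}\label{obs:count}
Each row has at most $t$ partial sums, and each $j \in [n]$ is a witness of at most $d^2$ partial sums.
\end{observation}

\subsection{Scheduling messages}

In our algorithm the support determines who sends which quantity to whom. A message thus carries a semiring element and nothing else, and its round can be fixed beforehand. A message from a computer to itself is handled locally.

\begin{lemma}\label{lem:schedule}
Suppose that the senders and recipients of some messages are known beforehand, and that each computer sends at most $m$ of them and receives at most $m$ of them. Then they can be delivered in $2m$ rounds.
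\end{lemma}

\begin{proof}
Assign rounds to the messages one by one. A message shares its sender or its recipient with at most $2(m-1)$ others, so one of the $2m$ rounds is always available.
\end{proof}

\subsection{High-level idea}

By Observation~\ref{obs:count}, a computer can afford to receive all partial sums of its row. We only have to find computers to send them. In Section~\ref{sec:coloring} we choose the coloring so that $O(t)$ input values let computer $j$ evaluate every partial sum of which $j$ is a witness. There are at most $nt$ partial sums, so the \emph{average} computer then has at most $t$ of them to send. In Section~\ref{sec:helpers}, a computer that has more than this shares the work by copying its $O(t)$ values to helpers.

\section{Finding a good coloring}\label{sec:coloring}

\begin{lemma}\label{lem:gather}
There is a coloring $\chi\colon [n] \to [s]$ such that, in $6t$ rounds, every computer $j$ can obtain a list $D_j$ of at most $4t$ input values that suffices to evaluate all partial sums with witness $j$. The coloring and the matrix positions represented in the lists depend only on the support.
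\end{lemma}

\begin{proof}
Define a multigraph $H$ on the node set $[n]$. Join two distinct nodes $j$ and $j'$ by
\begin{itemize}
    \item an edge labeled ``row $i$'' for each $i$ with $\indA_{ij} = \indA_{ij'} = 1$, and
    \item an edge labeled ``column $k$'' for each $k$ with $\indB_{jk} = \indB_{j'k} = 1$.
\end{itemize}
At most $2d$ labels occur at a node, each on fewer than $d$ of its edges, so all degrees are at most $2d^2 \le 2st$.

Let $\chi$ be a coloring of the nodes with $s$ colors that minimizes the number of \emph{monochromatic} edges, that is, edges whose endpoints have the same color. Then every node $j$ has at most $2t$ monochromatic edges. Indeed, some color $c$ appears at the other end of at most $2st/s = 2t$ edges of $j$. If $j$ had more than $2t$ monochromatic edges, recoloring it with $c$ would contradict minimality.

The computers take two steps:
\begin{enumerate}
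    \item Whenever $\indA_{ij} = 1$, computer $i$ sends $A_{ij}$ to computer $j$. Now computer $j$ knows column $j$ of $A$ and row $j$ of $B$.
    \item For each monochromatic edge, its endpoints $j$ and $j'$ exchange one value. They exchange $A_{ij}$ and $A_{ij'}$ if the label is ``row $i$'', and $B_{jk}$ and $B_{j'k}$ if the label is ``column $k$''.
\end{enumerate}
By Lemma~\ref{lem:schedule}, these steps take $2d + 4t \le 6t$ rounds. Let $D_j$ consist of the values $A_{ij}$ with $\indA_{ij} = 1$, the values $B_{jk}$ with $\indB_{jk} = 1$, and the values that $j$ received in step~(2). Its length is at most $2d + 2t \le 4t$.

Now let $j$ be a witness of $S_{ikc}$. The list $D_j$ contains $A_{ij}$ and $B_{jk}$. Any other witness $j'$ of $S_{ikc}$ has the same color as $j$, and it is joined to $j$ both by an edge labeled ``row $i$'' and by an edge labeled ``column $k$''. So $D_j$ also contains $A_{ij'}$ and $B_{j'k}$. Thus it contains both factors of every term of $S_{ikc}$.
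\end{proof}

\section{Handling the busy computers}\label{sec:helpers}

We cannot simply ask a witness to send each partial sum, since one computer may be the only witness of $d^2$ of them. However, its list $D_j$ is short, and anyone who has a copy can do the same work.

\begin{lemma}\label{lem:deliver}
Once the computers hold the lists of Lemma~\ref{lem:gather}, every computer $i$ can learn all partial sums of row $i$ in $13t$ further rounds.
\end{lemma}

\begin{proof}
Assign each partial sum to its smallest witness. Let $m_j$ be the number of sums assigned to $j$, and let $h_j = \lfloor m_j/t \rfloor$. By Observation~\ref{obs:count},
\[
    \sum_{j \in [n]} h_j \le \frac{nt}{t} = n
    \qquad\text{and}\qquad
    h_j \le \frac{d^2}{t} \le t.
\]
We can therefore give each $j$ a sequence of $h_j$ computers, its \emph{helpers}, so that no computer is used as a helper twice. Each helper takes over $t$ of the sums assigned to $j$, which leaves fewer than $t$ to $j$ itself. All of these choices depend only on the support.

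The computers take three steps:
\begin{enumerate}
    \item Each $j$ with $h_j \ge 1$ sends $D_j$ to its first helper, one value per round. The recipients are distinct, so this takes at most $4t$ rounds.
    \item The list is streamed along the sequence of helpers: the first helper sends one value per round, and each later helper passes a value to its successor, if any, in the round after receiving it. The sequences are disjoint, so this takes at most $4t + \max_j h_j \le 5t$ rounds.
    \item Each computer evaluates the partial sums $S_{ikc}$ that it is responsible for, and sends each of them to the corresponding computer $i$. It sends fewer than $t$ sums of its own and at most $t$ as a helper, and it receives at most $t$ by Observation~\ref{obs:count}. By Lemma~\ref{lem:schedule}, this takes $4t$ rounds. \qedhere
\end{enumerate}
\end{proof}

\section{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
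Run the algorithms of Lemmas~\ref{lem:gather} and~\ref{lem:deliver}, for a total of at most $19t$ rounds. For each requested position $(i,k)$, computer $i$ outputs
\[
    \sum_{c \,:\, W_{ikc} \ne \emptyset} S_{ikc}
    \;=\; \sum_{j \,:\, \indA_{ij} = \indB_{jk} = 1} A_{ij}B_{jk}
    \;=\; X_{ik},
\]
where an empty sum is zero.
\end{proof}

\end{document}
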